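\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage{times}
\usepackage{tikz}
\usepackage{microtype}
\usepackage{url}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}

\newcommand{\problemDef}[3]{%
  \begin{tcolorbox}[arc=0.1mm,title={\textsc{#1}},colback=white]
  \noindent\textbf{Instance:} #2

  \noindent\textbf{Question:} #3
  \end{tcolorbox}}

\newcommand{\Ordo}{\mathcal{O}}
\newcommand{\pot}{\textsc{POT}}
\newcommand{\PP}{\mathrel{\mathsf{PP}}}
\newcommand{\PO}{\mathrel{\mathsf{PO}}}
\newcommand{\DR}{\mathrel{\mathsf{DR}}}
\newcommand{\CMP}{\mathrel{\{\mathsf{PP},\mathsf{PP}^{-1}\}}}
\newcommand{\ABS}{\mathrel{\{\mathsf{DR},\mathsf{PP}\}}}
\newcommand{\probe}{\mathrm{probe}}
\newcommand{\port}{\mathrm{port}}
\newcommand{\relay}{\mathrm{relay}}
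\newcommand{\inp}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title[A Tight Conditional Lower Bound for RCC]{A Tight Conditional Lower Bound for Consistency Checking the Region Connection Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The region connection calculi RCC-5 and RCC-8 refine the point algebra of partially ordered time by distinguishing disjoint regions from overlapping ones. Consistency of a network with $n$ regions can be decided in $\Ordo^*(n^n)$ time by enumerating orders, and the known improvements save only a factor $n^{o(n)}$. We prove that neither calculus can be solved in $\Ordo^*(n^{\rho n})$ time for any $\rho<1$, unless satisfiability of branching programs with $N$ variables and size $N^{1+\delta}$ can be decided in $\Ordo^*(2^{(1-\varepsilon)N})$ time for some $\delta,\varepsilon>0$. Under this assumption the exponent of exhaustive search is therefore optimal. We also prove that a $2^{\Ordo(n)}$ time algorithm for either calculus would decide CNF formulas with $N^{2-\varepsilon}$ clauses, of any width, in $2^{\Ordo(N/\log N)}$ time. Neither result uses the recently refuted exponential-time hypothesis. The reduction stores almost $\log_2 n$ bits per region and runs a superlinear computation on these bits with only $o(n)$ additional regions.
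\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In \emph{qualitative reasoning} one describes time and space through relations between objects and leaves their coordinates unspecified. Standard formalisms include the \emph{point algebra for partially ordered time} (\pot), \emph{Allen's interval algebra}, and the \emph{region connection calculi} RCC-5 and RCC-8~\cite{rcc}; see~\cite{survey} for a survey. In each of them the basic computational task is to decide whether a network of disjunctive constraints is consistent. This task is NP-hard, and much effort has gone into determining its complexity as a function of the number $n$ of objects.

This paper concerns RCC-5 and RCC-8, which are close relatives of \pot. Regions are partially ordered by inclusion, and RCC-5 arises from \pot{} by splitting incomparability into \emph{disjointness} and \emph{partial overlap}. For example, a network can say that a lake is either disjoint from a park or a proper part of it. If the lake overlaps a meadow that lies in the park, then the whole lake lies in the park, and this may in turn settle the position of other regions. We will see that such deductions can carry out a computation whose length is much greater than the number of regions.

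\subsection*{Related work}
By enumerating ordered partitions, RCC-8 can be solved in $\Ordo^*((0.531n)^n)$ time, and RCC-5 and \pot{} in $\Ordo^*((0.368n)^n)$ time~\cite{jlo}.\footnote{We write $\Ordo^*(\cdot)$ to hide factors polynomial in the input size. Logarithms are binary.} Eriksson \& Lagerkvist~\cite{pot} improved the bound for \pot{} to $\Ordo^*((0.2601n)^n)$ and suggested that their approach might be pushed towards $\Ordo^*((cn)^{n/2})$. They asked whether it extends to RCC-5 and RCC-8, and identified the difference between disjointness and partial overlap as the obstacle. The same authors solved Allen's algebra in $\Ordo^*((cn/\log n)^n)$ time~\cite{allen}. Lagerkvist, Groven \& Eriksson~\cite{lge} recently matched this bound asymptotically for RCC-8, and asked whether single-exponential time is possible. All of these proven bounds have the form $n^{(1-o(1))n}$.

On the other side, $2^{o(n)}$ time was ruled out~\cite{jlo} under the \emph{exponential-time hypothesis} (ETH)~\cite{ip}. Even this evidence has disappeared, since ETH, and with it the strong ETH, was refuted in two preprints of October 2026~\cite{anthropic,openai}. The \emph{satisfiability hypothesis} has been proposed as a replacement~\cite{sh}, but it is insensitive to logarithmic factors in the exponent, and such a factor is what separates $2^{\Ordo(n)}$ from $n^n$.

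We start instead from satisfiability problems of superlinear size. The new algorithms solve constraint systems with $N$ Boolean variables, scopes of size at most $N^{9/10}$ and total scope size $\Ordo(N)$ in $2^{\Ordo(N/\sqrt{\log N})}$ time~\cite[Theorem~2.2]{kkn}. Applied directly to instances of size $N^{1+\delta}$, this is slower than exhaustive search. Algorithms that beat exhaustive search at that size are known for CNF formulas~\cite{schuler} and for branching programs~\cite{ckksz}, but they save only a factor $2^{o(N)}$. Near-exhaustive running times for CNF formulas of superlinear size are studied in~\cite{phase}. Larger branching programs were used as a source of hardness by Abboud et al.~\cite{ahvw}.

\subsection*{Our contribution}
We prove the following statements for both RCC-5 and RCC-8 (Theorem~\ref{thm:final}).
\begin{enumerate}
\item An $\Ordo^*(n^{\rho n})$ time algorithm with $\rho<1$ would decide satisfiability of branching programs of size $N^{1+\delta}$ in $\Ordo^*(2^{(1-\varepsilon)N})$ time, for some $\delta,\varepsilon>0$.
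\item An $n^{o(n)}$ time algorithm would decide CNF formulas with $N^{2-\varepsilon}$ clauses in $2^{o(N)}$ time, for every $\varepsilon>0$. A $2^{\Ordo(n)}$ time algorithm would decide them in $2^{\Ordo(N/\log N)}$ time.
\end{enumerate}
Thus, if branching programs of size $N^{1+\delta}$ require essentially exhaustive search for every $\delta>0$, then so does RCC. In particular, a bound such as $(cn)^{n/2}$ is then impossible once disjointness and overlap are distinguished. The second statement excludes single-exponential time under a less delicate assumption.

A lower bound of this precision cannot afford even two regions for every $\log n$ bits of the source instance, let alone one region per clause. In our networks almost all regions are \emph{items} whose positions in the inclusion order store the assignment. The use of $\log n$ bits per object goes back to the lower bounds of Lokshtanov et al.~\cite{lms}, and we take from Cygan et al.~\cite{cygan} the idea of guessing multiplicities so that an assignment becomes a permutation. The main new ingredient is a way of computing on the stored bits. A step of the computation is represented by a \emph{pair} of regions, so few regions suffice for many steps. However, a region that has read from one part of the memory cannot safely read from that part again. We avoid repeated reading with a simple \emph{batch code}, a notion due to Ishai et al.~\cite{batch}.

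Section~\ref{sec:prelim} defines the problems and the hypothesis. Section~\ref{sec:rcc} contains the reduction, and Section~\ref{sec:conc} discusses what remains open. Our lower bounds do not cover \pot{} itself.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$, and say that two sets \emph{meet} if their intersection is non-empty. Two non-empty sets $u,v$ stand in exactly one of five \emph{basic relations}: $u\mathrel{\mathsf{EQ}}v$ if $u=v$, $u\PP v$ if $u\subsetneq v$, $u\mathrel{\mathsf{PP}^{-1}}v$ if $v\subsetneq u$, $u\DR v$ if they are disjoint, and $u\PO v$ if they meet but neither contains the other. We call the variables of a network \emph{regions}, and reserve the word \emph{variable} for Boolean variables.

\problemDef{RCC-5}
{A set $V$ of $n$ regions and a set of constraints $u\mathrel{c}v$, where $u,v\in V$ and $c$ is a set of basic relations.}
{Is there a \emph{model}, i.e., a map $f$ from $V$ to non-empty sets such that the basic relation between $f(u)$ and $f(v)$ belongs to $c$ for every constraint $u\mathrel{c}v$?}

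In RCC-8 the regions are non-empty regular closed subsets of a topological space, not necessarily connected. The relation $\mathsf{DR}$, which now means that the interiors are disjoint, is split into $\mathsf{DC}$ and $\mathsf{EC}$. The relation $\mathsf{PP}$ is split into $\mathsf{TPP}$ and $\mathsf{NTPP}$, and similarly for its converse. An RCC-5 network is consistent if and only if it is consistent when read as an RCC-8 network. Indeed, the interiors of the regions in a topological model form a set model. Conversely, a set model can be restricted to finitely many points, and these can be replaced by pairwise disjoint closed balls. Hence, it suffices to prove our lower bounds for RCC-5.

\begin{definition}
A \emph{branching program} is a directed acyclic graph with a start node and two sinks, \emph{accept} and \emph{reject}. Every other node is labelled by a variable and has two outgoing arcs, labelled $0$ and $1$. The \emph{size} of the program is the number of these inner nodes. An assignment is \emph{accepted} if the path that it determines from the start node ends in accept, and the program is \emph{satisfiable} if it accepts some assignment.
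\end{definition}

A formula over $\wedge,\vee,\neg$ with $S$ occurrences of variables can be written as a branching program of size $S$. The assumption for our tight bound is the following.

\begin{definition}\label{def:hyp}
The \emph{near-linear branching program hypothesis} states that there are no $\delta,\varepsilon>0$ for which satisfiability of branching programs with $N$ variables and size at most $N^{1+\delta}$ can be decided in $\Ordo^*(2^{(1-\varepsilon)N})$ time.
\end{definition}

This hypothesis follows from the corresponding statement for CNF formulas of length $N^{1+\delta}$. We do not know whether it follows from the corresponding statement for programs of arbitrary polynomial size.

Throughout, $N$ is the number of variables of the source instance. We assume that $N$ is sufficiently large and that fixed exponents are rational. A \emph{disjunctive reduction} runs in $2^{\Ordo(N/\log N)}$ time and lists instances of size polynomial in $N$, such that the source is a yes-instance if and only if some listed instance is. To \emph{guess} an object means to continue the construction once for each of its possible values.

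\section{The Region Connection Calculus}\label{sec:rcc}

The reduction has three steps. We first rewrite the source instance as a list of \emph{bundles}, each of which reads every part of the assignment at most once. We then build a memory that stores the assignment in the inclusion order. Finally, we add a small number of regions that evaluate all bundles on this shared memory.

\subsection{Definitions}

The following notion lets us treat branching programs and CNF formulas together.

\begin{definition}
A \emph{$(\gamma,\eta)$-system} is a set of at most $N^{1+\gamma}$ branching programs over $N$ variables, each of size at most $\lceil N^{\eta}\rceil$. It is \emph{satisfiable} if some assignment is accepted by all of its programs.
\end{definition}

The next lemma is standard. Its second part is Schuler's width reduction~\cite{schuler}.

\begin{lemma}\label{lem:cut}
Fix $0<\delta<1$, $\gamma\geq 0$ and $\eta>0$. There are disjunctive reductions, which keep the set of variables,
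\begin{enumerate}
\item from branching programs of size at most $N^{1+\delta}$ to $(0,2\delta)$-systems, and
\item from CNF formulas with at most $N^{1+\gamma}$ clauses to $(\gamma,\eta)$-systems.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), sort the inner nodes topologically and cut them into at most $\lceil N^{1-\delta}\rceil$ consecutive segments of at most $s=\lceil N^{2\delta}\rceil$ nodes. Guess which segments an accepting path visits, and its first node in each. There are at most $(s+1)^{\lceil N^{1-\delta}\rceil}$ choices. Let $u_0,\dots,u_{r-1}$ be the guessed nodes in order, where $u_0$ is the start node, and let $u_r$ be the accepting sink. For each $i<r$, turn the segment of $u_i$ into a program with start node $u_i$. An arc leaving the segment is redirected to accept if it points to $u_{i+1}$, and to reject otherwise. These programs all accept exactly when the original program accepts along a path with the guessed nodes.

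For (2), let $K=\lceil\log N\rceil^2$ and assume that no clause mentions a variable twice. While some clause has more than $K$ literals, choose $K$ of them and branch. Either replace the clause by these $K$ literals, or set all of them to false and simplify. A branch has at most $N^{1+\gamma}$ steps of the first kind and at most $N/K$ of the second. Hence, there are at most $(N^{1+\gamma}+N+1)^{N/K}=2^{\Ordo(N/\log N)}$ branches. Each remaining clause is a branching program of size at most $K\leq N^{\eta}$.
\end{proof}

We now define the normal form that the network will evaluate.

\begin{definition}\label{def:bundle}
Let the variables be partitioned into sets called \emph{banks}.
\begin{enumerate}
\item A \emph{test} of length $T$ and width $W$ consists of variables $y_1,\dots,y_T$, maps $\theta_1,\dots,\theta_T\colon[W]\times\{0,1\}\to[W]$, and a set of rejecting states in $[W]$. Its \emph{run} on an assignment $\alpha$ is given by $a_0=1$ and $a_\tau=\theta_\tau(a_{\tau-1},\alpha(y_\tau))$. The assignment \emph{passes} the test if $a_T$ is not rejecting.
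\item A \emph{bundle} is a set of tests such that, for every bank, there is at most one pair of a test and a step $\tau$ for which $y_\tau$ lies in that bank.
\end{enumerate}
A list of bundles is \emph{satisfiable} if some assignment passes all of their tests.
\end{definition}

From now on we fix $\gamma\geq0$ and $\eta>0$ with $\gamma+12\eta<1$. Put
\[
L=\lceil\log N\rceil,\qquad s=\lceil N^\eta\rceil,\qquad h=\lceil N^{1-\gamma-9\eta}\rceil,
\]
choose a prime $q$ with $sL\leq q\leq 2sL$, and put
\[
k=q^3\lceil N/(q^3h)\rceil,\qquad T=s(q-1),\qquad W=2(s+2).
\]
Since $q^3h=o(N)$, we have
\begin{equation}\label{eq:params}
kh=(1+o(1))N,\qquad k=N^{\gamma+9\eta+o(1)},\qquad TW=N^{3\eta+o(1)}.
\end{equation}

A branching program may read the same bank many times, and we cannot afford to copy the banks. Instead, we guess a few parities, which give many disjoint ways of recovering each variable.

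\begin{lemma}\label{lem:bundles}
There is a disjunctive reduction from $(\gamma,\eta)$-systems to lists of at most $N^{1-4\eta+o(1)}$ bundles. The tests have length $T$ and width $W$, and there are $k$ banks with $h$ variables each.
\end{lemma}
\begin{proof}
Let $\Delta=\lceil N^\gamma\rceil sL$. At most $N/L$ variables occur in more than $\Delta$ programs. Guess their values and substitute them into the programs. If a program is left without inner nodes, then we delete it if it accepts and abandon the guess otherwise.

Add unused variables so that there are $kh$ in total, and name them $y_{g,e,p}$, where $g\in[k/q^3]$, $e\in[h]$ and $p\in\mathbb F_q^3$. A bank consists of the variables with a fixed pair $(g,p)$, and a \emph{group} of those with a fixed $g$. By a \emph{line} we mean an affine line in $\mathbb F_q^3$ with direction $(1,t,t^2)$ for some $t\in[2s]$. There are $2sq^2$ lines. Since $2s\leq q$, any three of the directions are linearly independent.

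For every $g$, $e$ and line $\Lambda$, guess a bit $\pi(g,e,\Lambda)$. This is $2skh/q=\Ordo(N/L)$ bits. For each of them, add a \emph{parity test} which checks that
\[
\pi(g,e,\Lambda)=\bigoplus_{p\in\Lambda}y_{g,e,p}.
\]
It reads the $q$ variables on the line, and then $T-q$ variables $y_{g,e,p}$ at further distinct points $p$, which it ignores. This is possible since $q\leq T\leq q^3$.

Now consider a program. By adding unreachable nodes that repeat one of its variables, we may assume that it has exactly $s$ inner nodes $u_1,\dots,u_s$, listed in topological order. Let $u_i$ read $y_{g_i,e_i,p_i}$. We successively choose lines $\Lambda_i\ni p_i$ such that $\Lambda_i\setminus\{p_i\}$ avoids all earlier lines. An earlier line that contains $p_i$ excludes only its own direction. An earlier line that does not contain $p_i$ spans a plane with $p_i$, and excludes at most the two directions that can lie in this plane. Thus, fewer than $2s$ directions are excluded and the choice is always possible.

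We replace the program by a test with $s$ phases. A state consists of a current node, initially the start node, and a parity bit. In phase $i$ the test reads the $q-1$ variables $y_{g_i,e_i,p}$ with $p\in\Lambda_i\setminus\{p_i\}$, and adds their parity to $\pi(g_i,e_i,\Lambda_i)$. If the current node is $u_i$, it then follows the arc labelled by the result. In either case it resets the parity bit. After the last phase the current node is a sink, and the test rejects if this sink is reject. No bank is read twice, because the sets $\Lambda_i\setminus\{p_i\}$ are pairwise disjoint.

On an assignment that passes the parity tests, each new test agrees with its program. Every assignment passes the parity tests for one choice of $\pi$, so the reduction is correct.

It remains to form the bundles. A test reads from at most $s$ groups. A group is read by at most $q^3h\Delta$ tests that come from programs, and by $2sq^2h\leq q^3h$ parity tests. We can therefore greedily colour the tests with $2sq^3h\Delta=N^{1-4\eta+o(1)}$ colours so that tests of the same colour share no group. Each colour class is a bundle.
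\end{proof}

We also need a small graph through which a test can pass its state from one bank to the next.

\begin{lemma}\label{lem:router}
For every $K\geq2$ there is a graph, called a \emph{router}, with $\Ordo(K\log K)$ vertices and $2K$ distinct \emph{terminals}, namely $K$ \emph{inputs} and $K$ \emph{outputs}, with the following property. For every partial matching between inputs and outputs, the matched pairs can be joined by paths such that
\begin{enumerate}
\item different paths are vertex-disjoint and have no edge between them, and
\item no path contains, or is adjacent to, a terminal other than its own two ends.
\end{enumerate}
The graph and the paths can be computed in polynomial time.
\end{lemma}
\begin{proof}
We may round $K$ up to a power of two. The Bene\v{s} network has $\Ordo(K\log K)$ vertices and edges. Every bijection between its $K$ inputs and $K$ outputs is realized by vertex-disjoint paths, which can be found in polynomial time~\cite{benes}, \cite[Section~3.2]{leighton}. Subdivide every edge once. Given a partial matching, extend it to a bijection and route the bijection. If a subdivision vertex lies on a path then so do both of its neighbours, which gives (1). Every terminal is an end of one of the paths, so (1) implies (2). Finally, discard the paths that were not requested.
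\end{proof}

\subsection{The reduction}

Fix a list of bundles produced by Lemma~\ref{lem:bundles}. We begin with the memory of a single bank. Let
\[
\ell=\lfloor\log(h/L^5)\rfloor\qquad\text{and}\qquad d=\lceil h/(L^4\ell)\rceil .
\]
Then $1\leq \ell\leq L$ and $2^\ell\leq d\leq 2^L$. Give the variables of the bank distinct \emph{addresses} $(i,r,c,j)\in[d]\times[L^2]\times[L^2]\times[\ell]$. We call $i$ the \emph{level} and $(r,c)$ the \emph{slot}. An assignment, extended by $0$ on unused addresses, gives a \emph{word} in $\{0,1\}^\ell$ for each level and slot. Its \emph{inventory} records, for each slot, the multiset of the $d$ words in that slot.

We guess an inventory for every bank. There are $\binom{d+2^\ell-1}{d}\leq4^d$ choices for each slot, and by~\eqref{eq:params} the total number of words is
\begin{equation}\label{eq:items}
kdL^4=(1+o(1))\frac{N}{\ell}=\frac{(1+o(1))N}{(1-\gamma-9\eta)\log N}.
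\end{equation}
Hence, there are only $2^{\Ordo(N/\log N)}$ guesses. The network is left to distribute the words over the levels.

\begin{definition}\label{def:memory}
The \emph{memory} of a bank, for a given inventory, has the following regions.
\begin{enumerate}
\item For each slot there are $d$ \emph{items}. Each item $x$ has a word $\omega(x)\in\{0,1\}^\ell$ and a name $\iota(x)\in\{0,1\}^L$. Within a slot, the words form the prescribed multiset and the names are distinct.
\item For $0\leq i\leq d$ there is a \emph{marker} $m_{i,\xi}$ for every index $\xi$ of one of the forms
\begin{align*}
&(\mathsf{name},j,b) && \text{with } j\in[L],\ b\in\{0,1\},\\
&(\mathsf{row},r) && \text{with } r\in[L^2],\\
&(\mathsf{col},c,j,b) && \text{with } c\in[L^2],\ j\in[\ell],\ b\in\{0,1\}.
\end{align*}
\item For $i\in[d]$ and $r\in[L^2]$ there is a \emph{probe} $p_{i,r}$.
\end{enumerate}
For an item $x$ in slot $(r,c)$, let
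\[
\nu(x)=\{(\mathsf{name},j,\iota(x)_j):j\in[L]\}\cup\{(\mathsf{row},r)\}\cup\{(\mathsf{col},c,j,\omega(x)_j):j\in[\ell]\}.
\]
The constraints are as follows.
\begin{enumerate}
\item[(M1)] $m_{i,\xi}\PO m_{i,\xi'}$ for all $i$ and all $\xi\neq\xi'$.
\item[(M2)] $m_{i-1,(\mathsf{name},j,b)}\PO m_{i,(\mathsf{name},j,1-b)}$ for all $i\in[d]$ and all $j,b$.
\item[(M3)] $m_{0,\xi}\PP x$, $x\PP m_{d,\xi}$, and $x\CMP m_{i,\xi}$ for $0<i<d$, for every item $x$ and every $\xi\in\nu(x)$.
\item[(M4)] $x\CMP x'$ for distinct items $x,x'$ in the same slot.
\item[(M5)] $p_{i,r}\PO m_{i-1,(\mathsf{row},r)}$ for all $i,r$.
\end{enumerate}
For a variable $y$ with address $(i,r,c,j)$ and a bit $b$, we write $\probe(y)=p_{i,r}$ and $\port(y,b)=m_{i,(\mathsf{col},c,j,b)}$. The markers $\port(y,b)$ are called \emph{ports}.
\end{definition}

There are $L^4$ items per level but only $\Ordo(L^3)$ markers and probes. This is enough because a bit is represented by a pair, consisting of a probe and a port. The next two lemmas make this precise.

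\begin{lemma}\label{lem:memsound}
For every model $f$ of the memory there is an assignment $\alpha$ to the bank such that $f(\probe(y))$ meets $f(\port(y,\alpha(y)))$ for every variable $y$.
\end{lemma}
\begin{proof}
We identify regions with their images under $f$. Fix an item $x$ and a number $i$. By (M3), $x$ is comparable to $m_{i,\xi}$ for all $\xi\in\nu(x)$. By (M1) it cannot lie between two of these markers, so it either contains all of them or is contained in all of them. Let the \emph{level} of $x$ be the least $i$ for which the second alternative holds. By (M3) this is a number $i\in[d]$, and
\[
m_{i-1,\xi}\subsetneq x\subsetneq m_{i,\xi'}\qquad\text{for all }\xi,\xi'\in\nu(x).
\]

Suppose that two items $x,x'$ in the same slot both have level $i$. By (M4) we may assume that $x\subsetneq x'$. Their names differ in some position $j$, and with $b=\iota(x)_j$ we get
\[
m_{i-1,(\mathsf{name},j,b)}\subsetneq x\subsetneq x'\subsetneq m_{i,(\mathsf{name},j,1-b)},
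\]
contrary to (M2). Each slot thus has exactly one item of each level.

If $y$ has address $(i,r,c,j)$, let $x$ be the item of level $i$ in slot $(r,c)$ and put $\alpha(y)=\omega(x)_j$. Then $m_{i-1,(\mathsf{row},r)}\subsetneq x\subsetneq\port(y,\alpha(y))$, and the claim follows from (M5).
\end{proof}

\begin{lemma}\label{lem:memcomplete}
For every assignment $\alpha$ with the given inventory there is a partial order $\preceq$ on the regions of the memory such that
\begin{enumerate}
\item all constraints hold when $\mathsf{PP}$ is read as $\prec$ and $\mathsf{PO}$ as incomparability,
\item every probe is incomparable to all other regions, and
\item if $y$ has address $(i,r,c,j)$, then $m_{i-1,(\mathsf{row},r)}\preceq\port(y,b)$ if and only if $\alpha(y)=b$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each slot, choose a bijection $\lambda$ from the items to $[d]$ such that $\omega(x)$ is the word of $\alpha$ at level $\lambda(x)$. For $\xi\in\nu(x)$, put $m_{i,\xi}\prec x$ if $i<\lambda(x)$ and $x\prec m_{i,\xi}$ otherwise. Order the items of each slot by $\lambda$. Give $m_{i,\xi}$ rank $2i$ and $x$ rank $2\lambda(x)-1$. All listed relations increase the rank, so their reflexive and transitive closure is a partial order. It satisfies (M1), (M3), (M4), (M5) and (2).

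Each listed relation involves an item. A sequence of them from rank $2i-2$ to rank $2i$ therefore passes through exactly one item. Consequently, $m_{i-1,\xi}\preceq m_{i,\xi'}$ if and only if some item $x$ with $\lambda(x)=i$ has $\xi,\xi'\in\nu(x)$. No set $\nu(x)$ contains both $(\mathsf{name},j,0)$ and $(\mathsf{name},j,1)$, which gives (M2). Moreover, $\nu(x)$ contains both $(\mathsf{row},r)$ and $(\mathsf{col},c,j,b)$ exactly when $x$ is in slot $(r,c)$ and $\omega(x)_j=b$, which gives (3).
\end{proof}

Apart from the probes, the memory uses nothing beyond partially ordered time. The computation, in contrast, depends on the difference between $\mathsf{DR}$ and $\mathsf{PO}$.

\begin{example}\label{ex:absorb}
Consider the constraints $u_0\PP w$ and $u_i\ABS w$ for $i\in[t]$. If $u_{i-1}$ lies in $w$ and meets $u_i$, then $u_i$ is not disjoint from $w$ and must lie in $w$ as well. Hence, $w$ absorbs $u_1,u_2,\dots$ for as long as consecutive regions meet. The sequence is selected by constraints on $w$ alone, so another region $w'$ can follow a different sequence through the same regions.
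\end{example}

For a test $A$ we add the superscript $A$ to the notation of Definition~\ref{def:bundle}. We let $X^A_\tau$ be the bank of $y^A_\tau$, and put $X^A_{T+1}=X^A_T$.

\begin{definition}\label{def:network}
The network $I$ contains the memories of all banks and the following two parts.

\smallskip\noindent\emph{Shared part.} Take disjoint routers $R_0,\dots,R_T$ with $K=kW$, and make each vertex a region. In $R_\tau$, denote the outputs by $\out_\tau(X,a)$ and $k$ of the inputs by $\inp_\tau(X)$, where $X$ is a bank and $a\in[W]$. Add a region $\relay(X,a)$ for all $X$ and $a$. The constraints are as follows.
\begin{enumerate}
\item[(R1)] $u\PO u'$ whenever $u$ and $u'$ are adjacent in a router.
\item[(R2)] $\inp_\tau(X)\PO u$ for every $\tau$ and every port $u$ of $X$.
\item[(R3)] $\relay(X,a)\PO u$ for every probe $u$ of $X$.
\item[(R4)] $\relay(X,a)\PO\out_\tau(X,a)$ for every $\tau<T$.
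\end{enumerate}

\noindent\emph{Collectors.} Each bundle gets its own regions $v_0,\dots,v_T$ and $w_{\tau,a,b}$, for $\tau\in[T]$, $a\in[W]$ and $b\in\{0,1\}$. We call them \emph{collectors}. For a test $A$ in the bundle and $0\leq\tau\leq T$, write $z^A_\tau(a)=\out_\tau(X^A_{\tau+1},a)$. For fixed $(\tau,a,b)$, the pairs
\[
\bigl(\inp_\tau(X^A_\tau),\ z^A_\tau(\theta^A_\tau(a,b))\bigr),\qquad A\text{ in the bundle},
\]
form a partial matching in $R_\tau$. Join them by paths as in Lemma~\ref{lem:router}. The \emph{wire} of $A$ for $(\tau,a,b)$ is the sequence
\[
\relay(X^A_\tau,a),\quad\probe(y^A_\tau),\quad\port(y^A_\tau,b),
\]
followed by the vertices on the path of $A$. The constraints are as follows.
\begin{enumerate}
\item[(C1)] $v_{\tau-1}\PP w_{\tau,a,b}$ and $w_{\tau,a,b}\PP v_\tau$ for all $\tau,a,b$.
\item[(C2)] $z^A_0(1)\PP v_0$ for every test $A$ in the bundle.
\item[(C3)] $u\ABS w_{\tau,a,b}$ for every region $u$ on a wire of the bundle for $(\tau,a,b)$.
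\item[(C4)] $z^A_T(a)\DR v_T$ for every test $A$ in the bundle and every rejecting state $a$ of $A$.
\end{enumerate}
\end{definition}

\begin{figure}
\centering
\begin{tikzpicture}[every node/.style={draw,rounded corners,fill=gray!10,font=\scriptsize,inner sep=3pt}]
\node (a) at (0,0) {$z_{\tau-1}(a)$};
\node (b) at (1.8,0) {$\relay(X,a)$};
\node (c) at (3.65,0) {$\probe(y)$};
\node (d) at (5.9,0) {$\port(y,b)$};
\node (e) at (7.55,0) {$\inp_\tau(X)$};
\node (f) at (9.9,0) {$z_\tau(\theta_\tau(a,b))$};
\draw (a)--(b);
\draw (b)--(c);
\draw[dashed] (c)--(d);
\draw (d)--(e);
\draw[dotted,thick] (e)--(f);
\end{tikzpicture}
\caption{A wire for $(\tau,a,b)$, preceded by the output that activates it. Solid edges are $\mathsf{PO}$ constraints, and the dotted edge is a path in $R_\tau$. The regions joined by the dashed edge must meet if the stored value of $y=y_\tau$ is $b$.}
\label{fig:wire}
\end{figure}

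A wire is shown in Figure~\ref{fig:wire}. The intention is that $v_\tau$ contains $z^A_\tau(a)$ when $A$ is in state $a$ after $\tau$ steps. We first prove soundness.

\begin{lemma}\label{lem:sound}
If $I$ is consistent then the list of bundles is satisfiable.
\end{lemma}
\begin{proof}
Fix a model and identify regions with their images. Applying Lemma~\ref{lem:memsound} to all banks gives an assignment $\alpha$. Let $A$ be a test with run $a_0,\dots,a_T$ on $\alpha$. We show by induction that $z^A_\tau(a_\tau)\subseteq v_\tau$, where the collectors are those of the bundle of $A$. For $\tau=0$ this is (C2).

For $\tau\geq1$, let $a=a_{\tau-1}$ and $b=\alpha(y^A_\tau)$. By induction and (C1), $z^A_{\tau-1}(a)\subseteq w_{\tau,a,b}$. By (R4), $z^A_{\tau-1}(a)$ meets the first region on the wire of $A$ for $(\tau,a,b)$. Consecutive regions on this wire meet, by (R3), Lemma~\ref{lem:memsound}, (R2) and (R1). As in Example~\ref{ex:absorb}, (C3) forces the whole wire into $w_{\tau,a,b}$. Its last region $z^A_\tau(a_\tau)$ thus lies in $v_\tau$.

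In particular, $z^A_T(a_T)$ meets $v_T$, so $a_T$ is not rejecting by (C4).
\end{proof}

For completeness, we must show that a collector is never forced to absorb more than intended. This is where we use that a bundle reads each bank only once.

\begin{lemma}\label{lem:complete}
If some assignment with the guessed inventories passes all tests, then $I$ is consistent.
\end{lemma}
\begin{proof}
Let $\alpha$ be such an assignment. We first define a model $f$ on the regions that are not collectors. Order them by the disjoint union $\preceq$ of the orders from Lemma~\ref{lem:memcomplete}, with every relay and router vertex incomparable to all other regions. Let $\mathcal E$ consist of all singletons $\{u\}$ and of all pairs $\{u,u'\}$ joined by a $\mathsf{PO}$ constraint. Put
\[
f(u)=\{E\in\mathcal E: E\text{ contains some }u'\preceq u\}.
\]
The singletons ensure that $f(u)\subseteq f(u')$ if and only if $u\preceq u'$. Two regions joined by a $\mathsf{PO}$ constraint are incomparable and have a common point. Hence, (M1)--(M5) and (R1)--(R4) hold.

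We say that two regions meet if their images do. Among probes, ports, relays and router vertices, the definition of $f$ gives the following facts.
\begin{enumerate}
\item[(F1)] Two distinct regions, neither of which is a port, meet only if they are joined by a $\mathsf{PO}$ constraint.
\item[(F2)] A port of a bank $X$ meets only ports of $X$, probes of $X$, and inputs $\inp_\sigma(X)$.
\item[(F3)] $\probe(y)$ meets $\port(y,b)$ only if $\alpha(y)=b$.
\end{enumerate}
Here, (F1) holds because the regions involved are minimal in $\preceq$, and (F2) holds because only items and markers of $X$ lie below a port of $X$. For (F3), the only item or marker that is joined to $\probe(y)$ by a $\mathsf{PO}$ constraint is the one in (M5), so Lemma~\ref{lem:memcomplete}(3) applies.

No constraint joins collectors of different bundles, so we may treat one bundle at a time. Let $a^A_0,\dots,a^A_T$ be the run of a test $A$ on $\alpha$. We declare the following regions on the wire of $A$ for $(\tau,a,b)$ to be \emph{active}:
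\begin{itemize}
\item none, if $a\neq a^A_{\tau-1}$,
\item the relay and the probe, if $a=a^A_{\tau-1}$ and $b\neq\alpha(y^A_\tau)$, and
\item all, if $a=a^A_{\tau-1}$ and $b=\alpha(y^A_\tau)$.
\end{itemize}
Each collector gets a new point of its own. In addition, $f(v_0)$ contains the images of all regions $z^A_0(1)$. The set $f(w_{\tau,a,b})$ contains $f(v_{\tau-1})$ and the images of the active regions on all wires for $(\tau,a,b)$. The set $f(v_\tau)$ contains all sets $f(w_{\tau,a,b})$. Nothing else is included. Then (C1) and (C2) hold, and (C3) holds for active regions.

Call a probe, port, relay or router vertex a \emph{constituent} of a collector if this construction puts it into the collector, either directly or through earlier collectors. By Lemma~\ref{lem:router}, the only terminals on a wire are the two ends of its path. This gives one more fact.
\begin{enumerate}
\item[(F4)] Every constituent that is an output has the form $z^{B}_\sigma(a^{B}_\sigma)$ for some test $B$ in the bundle and some $\sigma$.
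\end{enumerate}

Let $u$ be an inactive region on the wire of $A$ for $(\tau,a,b)$. Write $X=X^A_\tau$ and $w=w_{\tau,a,b}$. To verify (C3), we show that $u$ meets no constituent of $w$.

Say that the probes and ports of $X$, and the regions $\relay(X,a')$ and $\inp_\sigma(X)$, \emph{belong to} $X$. By the definition of a bundle, they occur only on wires of $A$ for step $\tau$. Of these wires, only the wire of $u$ contributes to $w$. Thus, every constituent of $w$ that belongs to $X$ is an active region on the wire of $u$. Since $u$ is inactive, it can only be the relay or the probe. There are four cases.
\begin{enumerate}
\item $u$ is the relay. Then $a\neq a^A_{\tau-1}$, and no constituent belongs to $X$. By (F1) and (F2), a constituent meeting $u$ would have to be $\out_\sigma(X,a)$ for some $\sigma<T$. By (F4) we would have $X=X^{B}_{\sigma+1}$ and $a=a^{B}_\sigma$ for some test $B$. The first equality forces $B=A$ and $\sigma=\tau-1$, and the second then gives a contradiction.
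\item $u$ is the probe. Again no constituent belongs to $X$. By (F1) and (F2), only constituents that belong to $X$ could meet $u$.
\item $u$ is the port. By (F2), the only constituent that could meet $u$ is $\probe(y^A_\tau)$. If this probe is active then $b\neq\alpha(y^A_\tau)$, and it does not meet $u$ by (F3).
\item $u$ is a vertex on the path in $R_\tau$. The constituents of $w$ in $R_\tau$ lie on the paths of other tests for the same triple $(\tau,a,b)$, so they are neither equal nor adjacent to $u$. By (F1) and (F2), the only other candidates are the ports of $X$ and, if $\tau<T$, the relays of $X^A_{\tau+1}$. No port of $X$ is a constituent. The relays of $X^A_{\tau+1}$ occur only on wires for step $\tau+1$, so they are not constituents of $w$ either.
\end{enumerate}

It remains to verify (C4). Let $a$ be a rejecting state of $A$, so that $a\neq a^A_T$. The outputs of $R_T$ are not joined to relays, so a constituent meeting $z^A_T(a)$ would be equal or adjacent to it in $R_T$. Every constituent of $v_T$ in $R_T$ lies on a path that ends in some $z^{B}_T(a^{B}_T)$. This output differs from $z^A_T(a)$, in the state if $B=A$ and in the bank otherwise. By Lemma~\ref{lem:router}(2), $z^A_T(a)$ is neither on nor adjacent to that path. Hence, it is disjoint from $v_T$.
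\end{proof}

We can now assemble the reduction. The following theorem is unconditional.

\begin{theorem}\label{thm:reduction}
Fix $\gamma\geq0$ and $\eta>0$ with $\gamma+12\eta<1$. There is a disjunctive reduction from satisfiability of $(\gamma,\eta)$-systems with $N$ variables to RCC-5, in which every network has at most
\[
\frac{(1+o(1))\,N}{(1-\gamma-9\eta)\log N}
\]
regions. The networks use only the relations $\mathsf{PP}$, $\mathsf{PO}$, $\mathsf{DR}$, $\{\mathsf{PP},\mathsf{PP}^{-1}\}$ and $\{\mathsf{DR},\mathsf{PP}\}$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:bundles}, guess the inventories, and construct the network of Definition~\ref{def:network}. There are $2^{\Ordo(N/\log N)}$ guesses in total, and each network is built in polynomial time. Correctness follows from Lemmas~\ref{lem:sound} and~\ref{lem:complete}.

The number of items is given by~\eqref{eq:items}. The number of markers and probes is $\Ordo(kdL^3)$, which is smaller by a factor $\Omega(L)$. By~\eqref{eq:params}, the shared part has $\Ordo(kTW\log N)=N^{\gamma+12\eta+o(1)}$ regions, and there are at most $N^{1-4\eta+o(1)}\cdot\Ordo(TW)=N^{1-\eta+o(1)}$ collectors. Both numbers are $o(N/\log N)$.
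\end{proof}

Our main result follows.

\begin{theorem}\label{thm:final}
The following statements hold for RCC-5 and for RCC-8.
\begin{enumerate}
\item Under the near-linear branching program hypothesis, consistency of networks with $n$ regions cannot be decided in $\Ordo^*(n^{\rho n})$ time for any $\rho<1$.
\item If consistency can be decided in $\Ordo^*(n^{\rho n})$ time, where $\rho>0$, then for all $0\leq\gamma<1$ and $\varepsilon>0$, satisfiability of CNF formulas with $N$ variables and at most $N^{1+\gamma}$ clauses can be decided in $\Ordo^*(2^{(\rho/(1-\gamma)+\varepsilon)N})$ time. Likewise, $n^{o(n)}$ time for consistency gives $2^{o(N)}$ time for these formulas.
\item If consistency can be decided in $2^{\Ordo(n)}$ time, then for every $0\leq\gamma<1$, satisfiability of these formulas can be decided in $2^{\Ordo(N/\log N)}$ time.
\end{enumerate}
\end{theorem}
\begin{proof}
By Section~\ref{sec:prelim} it suffices to consider RCC-5. The networks of Theorem~\ref{thm:reduction} satisfy $n\log n\leq(1+o(1))N/(1-\gamma-9\eta)$. An $\Ordo^*(n^{\rho n})$ time algorithm therefore solves $(\gamma,\eta)$-systems in time
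\begin{equation}\label{eq:time}
2^{(\rho/(1-\gamma-9\eta)+o(1))N}.
\end{equation}

For (1), we may assume that $\rho>0$. Choose $0<\delta<1/24$ with $18\delta<1-\rho$. By Lemma~\ref{lem:cut}(1), and by~\eqref{eq:time} with $\gamma=0$ and $\eta=2\delta$, branching programs of size $N^{1+\delta}$ are solved in $2^{(\rho/(1-18\delta)+o(1))N}$ time. Since $\rho/(1-18\delta)<1$, the hypothesis fails.

For (2), combine Lemma~\ref{lem:cut}(2) with~\eqref{eq:time} for a sufficiently small $\eta>0$. The same reduction produces $2^{\Ordo(N/\log N)}$ networks with $n=\Ordo(N/\log N)$ regions each. This gives the last claim of (2), as well as (3).
\end{proof}

Both calculi can be solved in $\Ordo^*(n^n)$ time~\cite{jlo}. Under the hypothesis, the least $\rho$ for which they can be solved in $\Ordo^*(n^{\rho n})$ time is therefore exactly $1$.

\section{Conclusion and Discussion}\label{sec:conc}

We have shown that, under the near-linear branching program hypothesis, no algorithm for RCC-5 or RCC-8 improves on the enumeration of orders by a factor $n^{\Omega(n)}$. This holds already for networks with two kinds of disjunction. One of them selects an order, and the other turns overlap into containment.

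Some assumption about exhaustive search is unavoidable. The enumeration algorithm examines at most $n^n$ ordered partitions and tests each in polynomial time, so it amounts to deciding satisfiability of a polynomial-size circuit with $n\lceil\log n\rceil$ inputs. An $\Ordo^*(2^{(1-\varepsilon)N})$ time algorithm for circuit satisfiability would thus solve both calculi in $n^{(1-\varepsilon+o(1))n}$ time. Can this be strengthened to an equivalence with a natural satisfiability problem?

Our result leaves room for savings of the form $n^{o(n)}$, such as those in~\cite{lge}, and it would be interesting to know how large these can be. It also leaves open the exponent of \pot. The order constraints (M1)--(M4) of our memory are available in \pot, with incomparability in place of $\mathsf{PO}$, but we know of no counterpart to Example~\ref{ex:absorb}. Transitivity follows every available path, whereas a collector follows only the paths selected for it. An $\Ordo^*(n^{\rho n})$ time algorithm for \pot{} with $\rho<1$, as envisaged in~\cite{pot}, would now imply under our hypothesis that partially ordered time is strictly easier than RCC-5.

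\end{document}
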